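# Extrapolation of Marginals by Factorizable Distributions and Secret Sharing With Binary or Ternary Shares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two distributions of $n$ binary variables with the same marginals of order $k$ are shown to have nearly the same marginals on almost all sets of size up to about $2k-k^2/n$, when $k$ is large. Hence, the maximum-likelihood estimate in the hierarchical model of order $k$ fits most of these larger marginals, whatever the data. For ternary variables the order extends by a fixed fraction of $\min\{k,n-k\}$, when this number is large. For secret sharing with binary or ternary shares, perfect privacy against $k$ participants, and recovery by a random group with probability $3/4$, the least threshold gap is found to be of the order $\min\{k,n-k\}$. For the same two cardinalities, the matroids that attain Matúš's upper bound on the divergence from a hierarchical model are characterized. The corresponding problems for four or more states remain open.**

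***Index Terms*—Bounded indistinguishability, hierarchical model, information divergence, marginal problem, matroid representation, maximum likelihood, secret-sharing scheme, threshold gap.**

## I. Introduction

Let $N$ be a set with $n$ elements, $X=\prod_{i\in N}X_i$ a product of finite state spaces, and $\mathcal A$ a nonempty family of subsets of $N$. The marginal of a probability measure (PM) $P$ on $X$ to $X_I=\prod_{i\in I}X_i$ is denoted by $\pi_IP$. The relation $P\sim_{\mathcal A}Q$ means that $\pi_IP=\pi_IQ$ for all $I\in\mathcal A$. The hierarchical model $\mathcal E_{\mathcal A}$ consists of the positive PMs that factorize over $\mathcal A$. When $\mathcal A$ is the family of all $k$-element sets, the subscript $\mathcal A$ is replaced by $k$.

The maximum-likelihood (ML) estimate in $\mathcal E_k$ reproduces the empirical marginals of order $k$. This work asks how wrong its larger marginals can be. With the variational distance $\delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, the quantity of interest is

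$$\Delta_j(P,Q)=\binom nj^{-1}\sum_{|J|=j}\delta(\pi_JP,\pi_JQ),\qquad P\sim_kQ .$$

Matúš [1] bounded the divergence $D(P\|\mathcal E_{\mathcal A})$, in the maximization problem that originates in [2]; see also [3], [4]. He proved that the PMs attaining the bound on all subsets of $N$ at once are, under mild assumptions, ideal secret-sharing schemes. For $\mathcal E_k$ these are threshold schemes, in which every marginal of order $k+1$ is already far from that of the ML estimate. Such schemes need state spaces that grow with $n$. The question here is whether small state spaces admit even a rough imitation of them.

The answer is negative for binary and ternary variables. Theorem 1 of Section III is a general inequality for PMs with $P\sim_{\mathcal A}Q$. By Theorem 2, binary PMs with $P\sim_kQ$ satisfy

$$\Delta_j(P,Q)\le 4\exp\Big[-\frac{(k-\kappa)^2}{8k}\Big]\quad\text{whenever}\quad \kappa=n-\sqrt{n(n-j)}\le k. \tag{1}$$

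The condition $\kappa\le k$ rewrites to $j\le 2k-k^2/n$. No symmetry, linearity or uniformity of the PMs is assumed. A ternary version holds with smaller constants.

Section IV applies this to the gap between the privacy and recovery thresholds in secret sharing. When both privacy and recovery are perfect, lower bounds on the gap are in [5], [6]. When both are allowed small errors, binary shares permit any relative gap [7]. When only recovery may err, any relative gap is achieved in [8], with state spaces that grow with $n$. Theorem 3 determines the order of the gap in this last model for binary and ternary shares. It shows that the relaxation of privacy in [7] cannot be avoided.

The closest earlier results on extrapolation need additional structure. Permutation invariant PMs are treated in [9]. For linear codes, the relation between the minimum distance and random erasures is studied in [10].

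Section V concerns the problem, left open in [1], of which matroids attain the upper bound on the divergence. Theorem 5 solves it for binary and ternary variables. Interpretations, and the limits of the method, are collected in Section VI.

## II. Preliminaries

### A. ML Estimates and the Upper Bound

The first assertion is standard, see [1, Lemma 2] and [3, Theorem A]. Here $H$ is the Shannon entropy.

*Lemma 1:* For every PM $P$ on $X$, the closure of $\mathcal E_{\mathcal A}$ contains a unique PM $P^*$ with $P^*\sim_{\mathcal A}P$, and $D(P\|\mathcal E_{\mathcal A})=H(P^*)-H(P)$.

If $P$ is an empirical distribution then $P^*$ is the ML estimate.

Let $\mathcal B$ be the family of bases of a matroid of rank $t$ on $N$. A set $C\subseteq X$ is called a *$\mathcal B$-code* if its projection to $X_B$ is a bijection for every $B\in\mathcal B$. The next assertion combines [1, Corollary 3, Lemma 5 and Theorem 2].

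*Lemma 2:* If all state spaces have $d$ elements then

$$D(P\|\mathcal E_{\mathcal B})\le (n-t)\ln d. \tag{2}$$

When the matroid has no coloop, equality holds if and only if $P$ is uniform on a $\mathcal B$-code.

### B. Random Sets

For $p=(p_i)_{i\in N}$ in $[0,1]^N$ let

$$\mu_p(J)=\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i),\qquad J\subseteq N,$$

and let $\mu_p(\mathcal F)$ be the sum of $\mu_p(F)$ over a family $\mathcal F$. A variable $Z$ with the binomial distribution of mean $m$ satisfies

$$\Pr(Z\ge j)\ge\tfrac12\quad\text{for integers } j\le m, \tag{3}$$

$$\Pr(Z\ge a)\le\exp\big[-(a-m)^2/(2a)\big]\quad\text{for } a\ge m,\ a>0. \tag{4}$$

The first inequality is the median bound of [11], and the second one is a form of the Chernoff bound. Since marginalization does not increase $\delta$, the number $\Delta_j(P,Q)$ is nondecreasing in $j$.

### C. A Lemma on Matrices

Real matrices are equipped with the scalar product $\langle S,T\rangle=\operatorname{tr}S^{\mathsf T}T$ and the corresponding norm.

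*Lemma 3:* If two real matrices of the same shape satisfy $SS^{\mathsf T}=TT^{\mathsf T}$ then $S=TV$ for an orthogonal matrix $V$.

*Proof:* The rows of $S$ and the rows of $T$ have the same Gram matrix. Hence, the map sending each row of $T$ to the corresponding row of $S$ extends to a linear isometry of their spans, and then of the whole space. □

## III. Extrapolation of Marginals

For $d\ge2$ and $0<\gamma<1$ let

$$b_d(\gamma)=\frac{d^2\gamma(1-\gamma)}{\gamma+(d-1)^2(1-\gamma)}.$$

In particular, $b_2(\gamma)=4\gamma(1-\gamma)$ and $b_3(\gamma)=9\gamma(1-\gamma)/(4-3\gamma)$.

*Theorem 1:* Let $d_i=|X_i|\ge2$, $0<\gamma_i<1$ and $\beta_i=b_{d_i}(\gamma_i)$, $i\in N$. Let $\mathcal F$ be a family of subsets of $N$ such that the union of any two sets from $\mathcal F$ is covered by a set from $\mathcal A$. If $P\sim_{\mathcal A}Q$ then

$$\sum_{J\subseteq N}\mu_\beta(J)\,\delta(\pi_JP,\pi_JQ)\le2\sqrt{1-\mu_\gamma(\mathcal F)}. \tag{5}$$

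*Proof:* The states are encoded by unit vectors, and twice the left-hand side of (5) is expressed through a quadratic form in these vectors.

Consider first a single $i\in N$ and omit the index. In $\mathbb R^d$ take a unit vector $e$ and unit vectors $w_a$, $a\in X_i$, that are orthogonal to $e$ and form a regular simplex centered at the origin. Thus, $\langle w_a,w_{a'}\rangle=-1/(d-1)$ for $a\ne a'$. Put

$$\psi_a=\sqrt{1-\gamma}\,e+\sqrt\gamma\,w_a,\qquad
\eta_a=\frac{\sqrt\gamma\,e+(d-1)\sqrt{1-\gamma}\,w_a}{\sqrt{\gamma+(d-1)^2(1-\gamma)}} .$$

These are unit vectors, $\langle\eta_a,\psi_{a'}\rangle=0$ for $a\ne a'$, and $\langle\eta_a,\psi_a\rangle^2=\beta$. Let $L_a$ be the orthogonal projector onto $\eta_a$ and $L_*=\mathrm{Id}-\sum_aL_a$. All these operators are symmetric, and

$$L_a\psi_{a'}=0\quad(a\ne a'),\qquad L_*\psi_a=\psi_a-L_a\psi_a. \tag{6}$$

Therefore, $\psi_a$ is the sum of the orthogonal vectors $L_a\psi_a$ and $L_*\psi_a$, whose squared lengths are $\beta$ and $1-\beta$.

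In the tensor product of these spaces over $i\in N$, let $\psi_x=\bigotimes_i\psi_{x_i}$ for $x\in X$. For $J\subseteq N$ and $y\in X_J$, let $L_{J,y}$ be the tensor product of the operators $L_{y_i}$, $i\in J$, and $L_*$, $i\notin J$. By (6), the vector $L_{J,y}\psi_x$ vanishes unless $y=\pi_Jx$. The remaining vectors $L_{J,\pi_Jx}\psi_x$, $J\subseteq N$, are mutually orthogonal, have the squared lengths $\mu_\beta(J)$, and sum to $\psi_x$.

Let $\phi_J(y)$ be the sign of $\pi_JP(y)-\pi_JQ(y)$, and consider the symmetric operator

$$A=\sum_{J\subseteq N}\ \sum_{y\in X_J}\phi_J(y)L_{J,y}.$$

It follows that for every $x\in X$

$$\langle\psi_x,A\psi_x\rangle=\sum_J\mu_\beta(J)\phi_J(\pi_Jx),\qquad
\|A\psi_x\|^2=\sum_J\mu_\beta(J)\phi_J(\pi_Jx)^2\le1. \tag{7}$$

The operator norm of $A$ may be large. Only (7) is used below.

Let $S_P$ be the matrix with the columns $\sqrt{P(x)}\,\psi_x$, $x\in X$, and define $S_Q$ analogously. By (7), $\|AS_P\|\le1$, $\|AS_Q\|\le1$, and

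$$\langle S_P,AS_P\rangle-\langle S_Q,AS_Q\rangle=2\sum_J\mu_\beta(J)\,\delta(\pi_JP,\pi_JQ). \tag{8}$$

For $F\subseteq N$, let $\Pi_F$ be the tensor product of the projectors onto $e^\perp$ for $i\in F$ and onto $e$ for $i\notin F$. These projectors are mutually orthogonal and sum to the identity. The vector $\Pi_F\psi_x$ depends on $x$ only through $\pi_Fx$, and its squared length is $\mu_\gamma(F)$. Let $\Pi=\sum_{F\in\mathcal F}\Pi_F$ and $\varepsilon=1-\mu_\gamma(\mathcal F)$. Then,

$$\|S_P-\Pi S_P\|=\|S_Q-\Pi S_Q\|=\sqrt\varepsilon. \tag{9}$$

For $F,F'\in\mathcal F$ the matrix

$$\Pi_FS_PS_P^{\mathsf T}\Pi_{F'}=\sum_xP(x)\,(\Pi_F\psi_x)(\Pi_{F'}\psi_x)^{\mathsf T}$$

depends on $P$ only through $\pi_{F\cup F'}P$. By the assumptions, it does not change when $P$ is replaced by $Q$. Summing over $F$ and $F'$, Lemma 3 applies to $\Pi S_P$ and $\Pi S_Q$. It provides an orthogonal $V$ such that $T=S_QV$ satisfies $\Pi T=\Pi S_P$. By (9), $\|S_P-T\|\le2\sqrt\varepsilon$.

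Multiplication by $V$ changes neither $\langle S_Q,AS_Q\rangle$ nor $\|AS_Q\|$. Since $A$ is symmetric, the left-hand side of (8) equals

$$\langle S_P-T,\;AS_P+AT\rangle\le2\sqrt\varepsilon\cdot2 .$$

This proves (5). □

*Lemma 4:* Let all state spaces have $d$ elements, $k\ge1$ and $P\sim_kQ$. If $0<\gamma<1$ satisfies $n\,b_d(\gamma)\ge j$ and $2\gamma n\le k$ then

$$\Delta_j(P,Q)\le4\exp\big[-(k-2\gamma n)^2/(8k)\big].$$

*Proof:* Theorem 1 is applied with all $\gamma_i$ equal to $\gamma$ and with $\mathcal F$ consisting of the sets of size at most $k/2$. The left-hand side of (5) is the expectation of $\Delta_Z(P,Q)$, where $Z$ is binomial of mean $nb_d(\gamma)$. By (3) and monotonicity, it is at least $\Delta_j(P,Q)/2$. By (4), $1-\mu_\gamma(\mathcal F)$ is at most $\exp[-(k-2\gamma n)^2/(4k)]$. □

*Theorem 2:* Let $1\le k<n$ and $P\sim_kQ$.

1) If the variables are binary then (1) holds.
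2) If every variable has at most three states and $\ell=\lfloor\min\{k,n-k\}/5\rfloor$ then
$$\Delta_j(P,Q)\le4e^{-\ell/4000},\qquad j\le k+\ell/24. \tag{10}$$

*Proof:* It can be assumed that $j>k$. For the first assertion take $\gamma=\kappa/(2n)$ in Lemma 4. Then, $b_2(\gamma)=1-(1-\kappa/n)^2=j/n$.

For the second assertion, all state spaces are enlarged to three elements. A uniformly random set of size $j$ is chosen in two steps: first a set $I$ of size $k-\ell$, and then a set $J'\subseteq N\setminus I$ of size $j'=j-k+\ell$. Since $\pi_IP=\pi_IQ$,

$$\delta(\pi_{I\cup J'}P,\pi_{I\cup J'}Q)=\sum_{x_I}\pi_IP(x_I)\;\delta\big(\pi_{J'}P(\cdot|x_I),\pi_{J'}Q(\cdot|x_I)\big),$$

summing over the support of $\pi_IP$. The two conditional PMs live on $n'=n-k+\ell\ge6\ell$ variables and have the same marginals of order $\ell$.

Put $\gamma=11j'/(24n')$. As $j'\le25\ell/24$, this number is less than $1/9$. The ratio $b_3(\gamma)/\gamma$ decreases in $\gamma$ and equals $24/11$ at $1/9$, whence $n'b_3(\gamma)\ge j'$. Further, $2\gamma n'\le275\ell/288$. Lemma 4, with $n',\ell,j'$ in the roles of $n,k,j$, bounds $\Delta_{j'}$ of the conditional PMs by $4\exp[-(13/288)^2\ell/8]$. This is at most $4e^{-\ell/4000}$. Averaging over $x_I$ and $I$ gives (10). □

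*Corollary 1:* For every PM $P$ on binary variables and its projection $P^*$ to $\mathcal E_k$, the number $\Delta_j(P,P^*)$ obeys (1). For ternary variables it obeys (10).

By [1, Corollary 2], averaged over the $k$-element sets, $D(P\|\mathcal E_k)$ is at most $(1-k/n)\sum_iH(\pi_iP)$. For binary variables the factor can be squared, up to an additive term.

*Corollary 2:* For binary variables and $1\le k<n$,

$$D(P\|\mathcal E_k)\le\Big(1-\frac kn\Big)^2\sum_{i\in N}H(\pi_iP)+O\big(\sqrt{n\ln n}\big),$$

with an absolute implied constant.

*Proof:* For any $J\subseteq N$, subadditivity and $\pi_iP^*=\pi_iP$ give

$$H(P^*)\le H(\pi_JP^*)+\sum_{i\notin J}H(\pi_iP).$$

By Fano's inequality for an optimal coupling, $H(\pi_JP^*)$ exceeds $H(\pi_JP)$, and hence $H(P)$, by at most $[n\,\delta(\pi_JP,\pi_JP^*)+1]\ln2$. Lemma 1 and averaging over the sets of size $j$ yield

$$D(P\|\mathcal E_k)\le\Big(1-\frac jn\Big)\sum_iH(\pi_iP)+[n\Delta_j(P,P^*)+1]\ln2 .$$

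Let $\kappa_0=\max\{0,k-\sqrt{8n\ln n}\}$ and $j=\lfloor2\kappa_0-\kappa_0^2/n\rfloor$. Then, $\Delta_j(P,P^*)\le4/n$ by (1), trivially so if $j=0$. Also, $1-j/n\le(1-k/n)^2+O(\sqrt{\ln n/n})$. □

*Remark 1:* Theorem 2 has a dual form. Let $f(x)$ be the average of $\phi_J(\pi_Jx)$ over the sets of size $j$, where $|\phi_J|\le1$. By linear programming duality, the uniform distance of $f$ from the sums of functions of $k$ variables is the maximum of $\frac12\sum_x[P(x)-Q(x)]f(x)$ over $P\sim_kQ$. It is therefore bounded as in (1) or (10). In particular, for large $j$, the acceptance probability of any test that reads $j$ random bits is uniformly close to a polynomial of degree $(\frac12+o(1))j$, provided $j=o(n)$.

## IV. Threshold Gaps

A pair $P\sim_kQ$ is a scheme for sharing one bit with perfect privacy against $k$ participants. The dealer samples $x$ from $P$ or from $Q$, according to the secret, and participant $i$ receives $x_i$. A uniformly random group of $j$ participants guesses a uniform secret with the probability $[1+\Delta_j(P,Q)]/2$ at best.

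Let $g_d(n,k)$ be the least value of $j-k$ for which PMs $P\sim_kQ$ on state spaces of cardinality $d$ can have $\Delta_j(P,Q)\ge\frac12$. This asks very little of recovery. Lower bounds on $g_d$ apply a fortiori to longer secrets, to smaller errors, and to schemes in which every group of size $j$ must succeed.

*Theorem 3:* For $d\in\{2,3\}$ and $1\le k<n$,

$$\tfrac1{42000}\min\{k,n-k\}\le g_d(n,k)\le99\min\{k,n-k\}.$$

In addition, $g_2(n,k)\ge k(n-k)/n-9\sqrt k$.

*Proof:* Let $\ell$ be as in Theorem 2. If $\ell\ge8400$ then the right-hand side of (10) is less than $\frac12$. Hence, $g_d(n,k)>\ell/24\ge\min\{k,n-k\}/240$. Otherwise, $\min\{k,n-k\}<42000$ and the first inequality follows from $g_d(n,k)\ge1$.

If $d=2$ and $\Delta_j\ge\frac12$ then (1) forces $\kappa\ge k-\sqrt{8k\ln8}$. On $[0,n]$, the function $\kappa\mapsto2\kappa-\kappa^2/n$ increases with slope at most two, and its value at $\kappa$ is $j$. Therefore, $j\ge2k-k^2/n-9\sqrt k$.

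It suffices to prove the upper bound for $d=2$. The uniform PMs on the words of even and of odd weight give $g_2(n,k)\le n-k$. This is enough when $n<100k$.

Assume $n\ge100k$ and let $m=10k$. A Hamming ball of radius $k$ in $\mathbb F_2^m$ has fewer than $2^{m/2}$ elements. By the Gilbert–Varshamov argument, there is a linear code $C$ of dimension $m/2$ with dual distance greater than $k$. By counting, some word $v$ has distance greater than $k$ from $C$. The uniform PMs on $C$ and on $v+C$ have uniform marginals of order $k$. They keep disjoint supports when at most $k$ coordinates are erased.

Each participant is given a copy of one of the $m$ coordinates, so that every coordinate has at least $\lfloor n/m\rfloor\ge0.9n/m$ holders. The resulting PMs satisfy $P\sim_kQ$. A random group of $j=6m$ participants misses a given coordinate with probability at most $e^{-5.4}<0.005$. By Markov's inequality, it misses more than $k$ coordinates with probability at most $0.05$. Hence, $\Delta_j(P,Q)\ge0.95$ and $g_2(n,k)\le59k$. □

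*Remark 2:* If $k/n\to\alpha\in(0,1)$ then a perfectly private scheme with binary shares needs recovering groups of relative size at least $2\alpha-\alpha^2$. With a negligible error in privacy, every relative size greater than $\alpha$ is feasible [7].

For binary schemes with perfect recovery by all groups of a size $j<n$, the bound of [6] gives $j>2k$. This might suggest that the term $k^2/n$ in Theorems 2 and 3 is an artifact. The following assertion shows that some loss against $2k$ is inevitable, even when the error of recovery is exponentially small.

*Theorem 4:* There exists $\eta>0$ with the following property. For all large $n$ and $k=\lfloor0.55n\rfloor$, there are PMs $P\sim_kQ$ on $n$ binary variables such that $\delta(\pi_JP,\pi_JQ)\ge1-e^{-\eta n}$ for every $J$ with $|J|\ge(1-\eta)n$.

A proof is given in the Appendix.

## V. Attainment of the Upper Bound for Matroids

In this section $d\in\{2,3\}$ and $X_i=\mathbb F_d$. By [1, Remark 7], the bound (2) is attained if some matroid whose bases include $\mathcal B$ has a partition representation of degree $d$. It turns out that this condition is also necessary.

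Partition representations of small degrees are known to be closely tied to linear ones [12], [13]. Those results assume that the projection to every subset has the size prescribed by a rank function. A $\mathcal B$-code is constrained only on the bases.

### A. Codes of Connected Matroids

For a base $B$, the *fundamental graph* $G_B$ is the bipartite graph on $N$ that joins $b\in B$ to $e\notin B$ when $B-b+e$ is a base. The matroid is connected if and only if $G_B$ is connected [14, Sec. 4.3]. Removing a vertex $g$ from $G_B$ gives the fundamental graph of the contraction by $g$ if $g\in B$, and of the deletion of $g$ if $g\notin B$.

Codes pass to these minors. If $g$ is not a loop then the words of a $\mathcal B$-code with a fixed value of $x_g$ form a code of the contraction. If $g$ is not a coloop then erasing the coordinate $g$ gives a code of the deletion.

*Lemma 5:* If the matroid is connected and $d\in\{2,3\}$ then every $\mathcal B$-code is an affine subspace of $\mathbb F_d^N$.

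*Proof:* Given a base $B$, a code is the graph of functions $f_e\colon\mathbb F_d^B\to\mathbb F_d$, $e\notin B$. Let $\partial_b$ be the difference operator in the direction $b\in B$. The code is affine if and only if

$$\partial_b\partial_{b'}f_e=0,\qquad b,b'\in B,\ e\notin B, \tag{11}$$

where $b=b'$ is allowed. It suffices to verify (11) for one base.

If the rank or the corank is at most one then the connected matroid is uniform. Each $f_e$ is then a permutation on every coordinate line and a Latin square on every coordinate plane. Permutations of $\mathbb F_d$ are affine. In a Latin square the rows are thus affine. They have the same slope, since two rows of different slopes would agree somewhere. Their constant terms form a permutation. Hence, the square is affine and (11) holds.

Let the rank and the corank be at least two, and proceed by induction on $n$. First, $B$ can be chosen so that $G_B$ contains a cycle. In fact, if $G_B$ is a tree then it is not a star, and so it contains a path $b',e,b,e'$ with $b,b'\in B$ and $b'$ not adjacent to $e'$. The fundamental circuit of $e'$ contains $b$ but not $b'$, so it is also the fundamental circuit of $e'$ for the base $B-b'+e$. Hence, $B-b-b'+e+e'$ is a base. For $B'=B-b+e$, each of $e,b'\in B'$ can then be exchanged for each of $b,e'$. Thus, $G_{B'}$ contains a cycle of length four.

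A connected bipartite graph with a cycle has at least four vertices that are not cut vertices. Indeed, the block containing the cycle has at least four vertices. Each of them either is not a cut vertex or leads to its own end block, which contains such a vertex.

Given $b,b',e$, choose a vertex $g\notin\{b,b',e\}$ that is not a cut vertex of $G_B$. If $g\notin B$ then the deletion of $g$ is connected, and $f_e$ is affine by induction. If $g\in B$ then the contraction by $g$ is connected, and $f_e$ is affine for each fixed value of the coordinate $g$. In both cases $\partial_b\partial_{b'}f_e=0$. □

### B. The Characterization

A $t\times n$ matrix over $\mathbb F_d$ is called *$\mathcal B$-regular* if its columns indexed by any base are linearly independent.

*Theorem 5:* Let $\mathcal B$ be the family of bases of a matroid without coloops and $d\in\{2,3\}$.

1) The bound (2) is attained if and only if a $\mathcal B$-regular matrix over $\mathbb F_d$ exists. For $d=2$, this happens if and only if the matroid is binary.
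2) If the matroid is connected then the PMs attaining (2) are exactly the uniform PMs on the cosets of the row spaces of $\mathcal B$-regular matrices. For $d=2$, every such matrix represents the matroid itself.

*Proof:* The affine $\mathcal B$-codes are exactly the cosets of the row spaces of $\mathcal B$-regular matrices. Lemmas 2 and 5 thus give the description of the PMs in 2), and the sufficiency in 1).

If (2) is attained then a $\mathcal B$-code exists. Passing to minors, each connected component has a code, and hence a regular matrix by Lemma 5. The direct sum of these matrices is $\mathcal B$-regular.

Let $d=2$. The matroid $U_{2,4}$ has no code, because $\mathbb F_2^2$ does not contain four pairwise independent vectors. Thus, a matroid with a code has no $U_{2,4}$ minor, and it is binary by Tutte's theorem [14, Sec. 6.5]. Conversely, a binary representation is $\mathcal B$-regular.

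The last claim is a case of Lucas's theorem on weak maps [15], and it has a short proof. Write a $\mathcal B$-regular matrix as $[I\,|\,M]$ with respect to a base $B$. The matroid is represented by $[I\,|\,M_0]$, where $M_0$ is the bipartite adjacency matrix of $G_B$, and $M$ has ones wherever $M_0$ does.

If $M\ne M_0$, take a pair $b,e$ at which they differ and whose distance in $G_B$ is least. Let $b=b_1,e_1,\dots,b_m,e_m=e$ be a shortest path. On these rows and columns $M_0$ is triangular with unit diagonal, so exchanging all $b_i$ for all $e_i$ gives a base. By minimality, the corresponding submatrix of $M$ has exactly two ones in each row. It is singular, a contradiction. □

*Remark 3:* Coloops are removed by [1, Remark 4]. For a connected matroid without coloops and $d=2$, equality in (2) alone forces $P$ to be a partition representation of the matroid. In [1, Theorem 4] this conclusion is drawn, for all $d$, from equalities on all subsets of $N$.

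*Example 1:* The Fano matroid is not ternary, yet it attains (2) for $d=3$. A ternary representation of the non-Fano matroid is regular for its bases.

## VI. Discussion

In statistical language, fitting binary data at the order $k\ll n$ also fits almost all marginals up to nearly the order $2k$, when $k$ is large. The exception of some marginals is necessary, as a parity constraint on $k+1$ variables shows. By the construction in the proof of Theorem 3, the factor two cannot be replaced by sixty. Its best value is not determined here.

In cryptographic language, perfect privacy with binary or ternary shares is paid for by a gap of the order $\min\{k,n-k\}$, even when recovery is allowed to fail often. Theorem 4 shows that errors in recovery do help to some extent.

The ingredients of the proof of Theorem 1 are borrowed from quantum information theory, although the statement and the proof involve only real matrices.

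- The vectors $\psi_x$ are of the kind used in oracle interrogation [16].
- The dual vectors $\eta_a$ are those of unambiguous discrimination [17].
- The rotation $V$ is the device of Uhlmann's theorem [18].
- The last step imitates the proof of the quantum Cramér–Rao inequality.

The number $4\gamma(1-\gamma)$ is familiar from the comparison of erasure channels with binary symmetric ones [19]. The point specific to the present argument is (7). The operators $L_a$ and $L_*$ do not form a measurement in general, but on each $\psi_x$ they reproduce the first two moments of any test on a random marginal. Hence, the second moment of $A$ can take the place of its norm.

The method stops at three states. If $d\ge4$ then $b_d(\gamma)<2\gamma$, and Lemma 4 says nothing about $j>k$. Whether $g_d(n,k)$ is of the order $\min\{k,n-k\}$ for every fixed $d$ is left open. Lemma 5 also has no analogue for $d\ge4$, as Latin squares need not be affine, and the attainment of (2) is not characterized here for those cardinalities.

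## Appendix

This appendix proves Theorem 4. The estimate below is a Cauchy estimate of the type used for polynomials on the cube in [20].

Let $X=\{0,1\}^n$, $y_i=(-1)^{x_i}$, and $\|f\|_1=2^{-n}\sum_x|f(x)|$. A function is called *null* if it is a linear combination of the monomials $\prod_{i\in I}y_i$ with $|I|>k$. All marginals of order $k$ of a null function vanish.

For $\xi\in\mathbb F_3^n$ let $\chi_\xi(x)=\omega^{\xi\cdot x}$, where $\omega=e^{2\pi\mathrm i/3}$, and let $|\xi|$ be the number of nonzero coordinates. Put $s=\sqrt3/2$. Up to a constant of modulus one, $\chi_\xi$ is the product of the factors $\frac12\pm\mathrm is\,y_i$ over $i$ with $\xi_i\ne0$. In each factor replace $s$ by

$$h(z)=\tfrac{1+s}2\,z-\tfrac{1-s}{2}\,z^{-1}.$$

The result is a Laurent polynomial $\sum_mc_m(x)z^m$ that equals $\chi_\xi$ at $z=1$. The function $c_m$ is null for $m>k$. The identity

$$\tfrac12\pm\mathrm i\,h(z)=\pm\frac{\mathrm i}{2z}\Big(\sqrt{1+s}\,z\mp\mathrm i\sqrt{1-s}\Big)^2$$

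shows that on the circle $|z|=e^{-\tau}$, $\tau>0$, the mean modulus of each factor is $\rho=\cosh\tau-s\sinh\tau$. By Cauchy's formula, $\|c_m\|_1\le e^{\tau m}\rho^{|\xi|}$. Hence, $\chi_\xi$ is the sum of a null function and of $r_\xi=\sum_{m\le k}c_m$, where

$$\|r_\xi\|_1\le\frac{e^{\tau k}\rho^{|\xi|}}{1-e^{-\tau}} .$$

The mean of $\rho^{|\xi|}$ over $\xi$ is $[(1+2\rho)/3]^n$. The function $e^{0.55\tau}(1+2\rho)/3$ equals one at $\tau=0$ and has the derivative $0.55-1/\sqrt3<0$ there. Thus, $\tau$ and $\alpha>0$ can be fixed so that the mean of $\|r_\xi\|_1$ is $O(e^{-3\alpha n})$.

Let $\ell=\lfloor\alpha n/\ln3\rfloor$, fix a nonzero $\sigma\in\mathbb F_3^\ell$, and let $M$ be a uniformly random $\ell\times n$ matrix over $\mathbb F_3$. For every nonzero row vector $v$, the vector $vM$ is uniform. By Markov's inequality,

$$\sum_{v\ne0}\|r_{vM}\|_1\le\varepsilon=e^{-\alpha n} \tag{12}$$

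with probability tending to one. Choose $0<\eta<\alpha$ so small that $\mathbb F_3^n$ has $o(3^\ell)$ vectors of weight at most $\eta n$. With probability tending to one, $M$ maps none of them to $\sigma$. Fix $M$ with both properties.

Let $q_0$ and $q_1$ be $3^\ell$ times the indicators of the sets $\{x\in X:Mx=0\}$ and $\{x\in X:Mx=\sigma\}$. Expanding the indicators in characters, taking real parts and using (12),

$$q_a=1+u_a+r_a,\qquad a=0,1,$$

where $u_a$ is real and null, and $\|r_a\|_1\le\varepsilon$. With $r^+$ and $r^-$ denoting the positive and negative parts, the functions

$$p_0=q_0+r_0^-+r_1^+,\qquad p_1=q_1+r_1^-+r_0^+$$

are nonnegative, and $p_0-p_1=u_0-u_1$ is null. In particular, they have the same mean, which is at least $1-\varepsilon$. Their normalizations are PMs $P\sim_kQ$.

Each of these PMs gives the mass at most $2\varepsilon/(1-\varepsilon)$ to the complement of its own set above. By the choice of $M$, the two sets have disjoint projections to $X_J$ whenever $|J|\ge(1-\eta)n$. For such $J$,

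$$\delta(\pi_JP,\pi_JQ)\ge1-\frac{4\varepsilon}{1-\varepsilon}\ge1-e^{-\eta n}$$

when $n$ is large. □

## References

[1] F. Matúš, "Divergence from factorizable distributions and matroid representations by partitions," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[2] N. Ay, "An information-geometric approach to a theory of pragmatic structuring," *Ann. Probab.*, vol. 30, pp. 416–436, 2002.

[3] J. Rauh, "Finding the maximizers of the information divergence from an exponential family," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011; arXiv:0912.4660.

[4] Y. Alexandr and S. Hoşten, "Maximum information divergence from linear and toric models," arXiv:2308.15598, 2023.

[5] I. Cascudo, R. Cramer, and C. Xing, "Bounds on the threshold gap in secret sharing and its applications," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[6] A. Bogdanov, S. Guo, and I. Komargodski, "Threshold secret sharing requires a linear size alphabet," in *Proc. TCC 2016-B*, 2016.

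[7] F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, and H. Wang, "Secret sharing with binary shares," in *Proc. ITCS*, 2019; arXiv:1808.02974.

[8] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *Proc. CRYPTO*, 2016.

[9] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

[10] G. Zémor and G. D. Cohen, "The threshold probability of a code," *IEEE Trans. Inf. Theory*, vol. 41, no. 2, 1995.

[11] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, pp. 13–18, 1980.

[12] J. Simonis and A. Ashikhmin, "Almost affine codes," *Des. Codes Cryptogr.*, vol. 14, pp. 179–197, 1998.

[13] M. H. Kalantari and S. Khazaei, "Four-entropic matroids are quaternary," arXiv:2608.20553, and "Five-entropic matroids are quinary," arXiv:2611.11970, 2026.

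[14] J. G. Oxley, *Matroid Theory*, 2nd ed. Oxford, U.K.: Oxford Univ. Press, 2011.

[15] D. Lucas, "Weak maps of combinatorial geometries," *Trans. Amer. Math. Soc.*, vol. 206, pp. 247–279, 1975.

[16] W. van Dam, "Quantum oracle interrogation: Getting all information for almost half the price," in *Proc. FOCS*, 1998.

[17] A. Chefles, "Unambiguous discrimination between linearly independent quantum states," *Phys. Lett. A*, vol. 239, pp. 339–347, 1998.

[18] A. Uhlmann, "The 'transition probability' in the state space of a \*-algebra," *Rep. Math. Phys.*, vol. 9, pp. 273–279, 1976.

[19] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[20] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, pp. 235–287, 2020.
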